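\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lP}{\underline{P}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Transport for $3$-Monotone Credal Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

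\begin{document}

\maketitle

\begin{abstract}
Caprio showed that Kantorovich's problem between two $\epsilon$-contaminated credal sets reduces to the classical one, provided that the transport plans are themselves $\epsilon$-contaminations. We remove the contamination structure from both the marginals and the plans. For $3$-monotone lower probabilities on arbitrary measurable spaces, minimizing a Choquet integral over all $2$-monotone plans is equivalent to classical transport between the two cores. An optimal plan exists, and Kantorovich duality holds. The hypothesis is exact: a lower probability has this property against a non-atomic probability if and only if it is $3$-monotone. In particular, a published duality formula for $2$-monotone marginals is false. The same results hold for $k$-monotone plans and $(k+1)$-monotone marginals. We also solve the problem over all coherent plans, give a Brenier-type theorem for contaminations of unequal levels, and find the limit of the problem for pari-mutuel marginals as their imprecision vanishes. This limit is in general not the classical problem.
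\end{abstract}

\section{Introduction}\label{intro}

Optimal Transport (OT) compares two distributions by the least effort needed to rearrange one into the other. Given probability measures $P$ on $\X$ and $Q$ on $\Y$, and the cost $c(x,y)$ of sending a unit of mass from $x$ to $y$, Kantorovich's problem is
\begin{equation}\label{classical}
\OT_c(P,Q)\coloneqq\inf\left\{\int c\dd\gamma:\gamma\in\Gamma^{\mathrm{ca}}(P,Q)\right\},
\end{equation}
where $\Gamma^{\mathrm{ca}}(P,Q)$ consists of the countably additive joint probabilities with marginals $P$ and $Q$. Much of the theory rests on Kantorovich duality, which identifies \eqref{classical} with the supremum of $\int\varphi\dd P+\int\psi\dd Q$ over all potentials with $\varphi(x)+\psi(y)\le c(x,y)$.

Often $P$ and $Q$ are only known to lie in credal sets, described by lower probabilities $\lP$ and $\lQ$ \citep{walley}. For this situation, \citet{caprio} formulated the Lower Probability Kantorovich's (LPK) problem: minimize the Choquet integral of $c$ over the joint lower probabilities with marginals $\lP$ and $\lQ$. His main result on it \citep[Theorem 11]{caprio} recovers \eqref{classical} under two restrictions. The marginals have to come from $\epsilon$-contaminations of the same level, represented by the measures $(1-\epsilon)P$ and $(1-\epsilon)Q$. The plans have to be of the form $(1-\epsilon)\gamma$, with $\gamma$ a probability. Under these restrictions, every set function involved is additive. Larger classes of plans, other credal sets, a Kantorovich-Rubinstein duality and a Brenier-type theorem are left open there.

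\textbf{Contributions.} We address two questions.

{\bf Question 1:} How far beyond $\epsilon$-contaminations does the equivalence with classical transport extend?

We admit all $2$-monotone plans. These are exactly the plans whose Choquet integral is a lower expectation. Theorem \ref{main-thm} shows that, whenever $\lP$ and $\lQ$ are $3$-monotone and $c\ge0$ is measurable,
\begin{equation}\label{headline}
\min_{\substack{\la\ 2\text{-monotone, with}\\ \text{marginals }\lP,\,\lQ}}\int c\dd\la
\;=\min_{\substack{\pi\text{ additive, with}\\ \text{marginals in the cores}}}\int c\dd\pi
\;=\sup_{\varphi(x)+\psi(y)\le c(x,y)}\left\{\int\varphi\dd\lP+\int\psi\dd\lQ\right\}.
\end{equation}
A plan is optimal precisely when its core contains an optimal $\pi$. No topological assumption is needed, and the same holds for $k$-monotone plans and $(k+1)$-monotone marginals. As a special case, Caprio's optimal plans remain optimal among all $2$-monotone ones (Corollary \ref{cor-caprio}). We also obtain a Kantorovich-Rubinstein duality and a Brenier-type theorem (Corollaries \ref{cor-kr} and \ref{cor-brenier}).

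{\bf Question 2:} Can the conditions on the marginals or on the plans be dropped?

Neither can. If the first equality in \eqref{headline} holds for $\lP$ against one non-atomic probability, even just for indicators of rectangles, then $\lP$ is $3$-monotone (Theorem \ref{converse}). If all coherent plans are admitted, we solve the problem explicitly, and find that it is classical for every cost only when one marginal is $\{0,1\}$-valued (Theorem \ref{unrestricted}). Finally, the failure of \eqref{headline} need not fade with the imprecision. For pari-mutuel marginals of levels $\epsilon$ and $\theta\epsilon$, the optimal cost tends, as $\epsilon\to0$, to that of a transport problem in which a fraction $1-\theta$ of the mass must be coupled independently (Theorem \ref{pmm}).

\textbf{Motivation and Related Work.} The middle term in \eqref{headline} is the smallest transport cost between members of two credal sets. It measures how well separated two composite hypotheses are, and so it is useful to know when transporting the lower probabilities computes it.

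The closest statement to \eqref{headline} is due to \citet[Section 4]{gal}. For continuous costs on compact metric spaces, they assert the equality of the outer terms for all upper continuous $2$-monotone marginals that admit a plan of the same kind. Corollary \ref{counter} contradicts this on a $3\times2$ space. \citet{ghossoub} solve the problem over all capacities on finite spaces, where a setwise least plan exists; see \citet{torra} for related linear programs. \citet{lorenzini} study marginals and plans that are belief functions, and \citet{liu} study plans obtained by distorting an additive coupling.

\citet{berczi} prove that any two increasing submodular functions have an increasing submodular coupling. After conjugation, this says that $2$-monotone marginals always admit a $2$-monotone plan. Like theirs, our construction uses the horizontal and vertical sections of an event. What \eqref{headline} requires in addition is a plan lying below a \emph{prescribed} joint probability, and this is where $3$-monotonicity enters. For belief functions on finite spaces, such a plan can be obtained from the classical description of the core by allocations of focal masses \citep{dempster,chateauneuf}. Our Lemma \ref{alloc} replaces that description when the M\"obius masses may be negative. The link between contamination neighborhoods and partial transport, which we meet in Section \ref{sec-contam}, is known from \citet{nietert}.

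\textbf{Structure of the Paper.} Section \ref{back} collects the facts that we need on $k$-monotone set functions. Section \ref{main} contains our results, and Section \ref{concl} states what remains open. Two proofs are deferred to the appendices.

\section{Background}\label{back}

Throughout, $(\X,\F)$ and $(\Y,\cG)$ are nonempty measurable spaces, and $\X\times\Y$ carries $\F\otimes\cG$. Topological spaces carry their Borel $\sigma$-algebras. The sections of $E\subseteq\X\times\Y$ are $E_x\coloneqq\{y:(x,y)\in E\}$ and $E^y\coloneqq\{x:(x,y)\in E\}$.

We write $\Delta^{\mathrm{fa}}_\X$ and $\Delta^{\mathrm{ca}}_\X$ for the finitely and the countably additive probabilities on $\X$. The set $\Delta^{\mathrm{fa}}_\X$ is compact for setwise convergence, and integrals of bounded measurable functions are continuous on it. A \emph{lower probability} $\lP$ is the setwise infimum of a nonempty subset of $\Delta^{\mathrm{fa}}_\X$. Thus our lower probabilities are always coherent, and $\lP(\X)=1$. The \emph{core} of $\lP$ is the compact set
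$$\M(\lP)\coloneqq\{P\in\Delta^{\mathrm{fa}}_\X:P\ge\lP\}.$$
We use the successive differences of \citet{choquet}.

\begin{definition}[$k$-Monotonicity]
For $\nu:\F\to\mathbb{R}$ and $S\in\F$, put $\nabla_S\nu(A)\coloneqq\nu(A)-\nu(A\cap S)$. For an integer $k\ge0$, we call $\nu$ {\em $k$-monotone} if $\nu(\emptyset)=0$ and $\nabla_{S_1}\cdots\nabla_{S_k}\nu\ge0$ for all $S_1,\dots,S_k\in\F$. We call it {\em $\infty$-monotone} if this holds for every $k$.
\end{definition}

Since $\nabla_\emptyset\nu=\nu$, the condition gets stronger as $k$ grows. Expanding the differences gives the usual inclusion-exclusion inequalities. In particular, $0$-monotone means nonnegative, $1$-monotone means increasing, and $2$-monotone means increasing and supermodular. With the convention $\infty+1=\infty$, a set function with $\nu(\emptyset)=0$ satisfies
\begin{equation}\label{recursion}
\nu\text{ is }(k+1)\text{-monotone}\iff\nabla_S\nu\text{ is }k\text{-monotone for every }S\in\F.
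\end{equation}
A finitely additive measure $\mu$ is $\infty$-monotone, because $\nabla_S\mu=\mu(\cdot\setminus S)$ is again such a measure.

\begin{lemma}[Operations Preserving $k$-Monotonicity]\label{closure}
Nonnegative linear combinations, pointwise limits and products of $k$-monotone set functions are $k$-monotone. If $\nu$ is $k$-monotone, and $h$ is a map between $\sigma$-algebras with $h(\emptyset)=\emptyset$ and $h(A\cap A')=h(A)\cap h(A')$, then $\nu\circ h$ is $k$-monotone.
\end{lemma}

\begin{proof}
Combinations and limits are immediate. The last claim follows from $\nabla_S(\nu\circ h)=(\nabla_{h(S)}\nu)\circ h$. For products we use induction on $k$, the case $k=0$ being clear. If $\nu$ and $\lambda$ are $(k+1)$-monotone, then
$$\nabla_S(\nu\lambda)=(\nabla_S\nu)\,\lambda+\nu(\cdot\cap S)\,\nabla_S\lambda,$$
and the four factors on the right are $k$-monotone. We conclude by the induction hypothesis and \eqref{recursion}.
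\end{proof}

\begin{definition}[Choquet Integral]
For an increasing set function $\nu\ge0$ and a measurable $f:\X\to[0,\infty]$, let $\int f\dd\nu\coloneqq\int_0^\infty\nu(\{f>t\})\dd t$. If $\nu(\X)=1$ and $f$ is bounded and measurable, let $\int f\dd\nu\coloneqq\int(f+a)\dd\nu-a$, for any constant $a$ with $f+a\ge0$.
\end{definition}

We rely on the following published results.

\begin{proposition}[Classical Facts]\label{facts}
\leavevmode
\begin{enumerate}
\item[(i)] {\em\citep{schmeidler}} A $2$-monotone $\nu$ with $\nu(\X)=1$ is a lower probability, and $\int f\dd\nu=\min_{P\in\M(\nu)}\int f\dd P$ for all bounded measurable $f$. Conversely, a lower probability satisfying this identity is $2$-monotone.
\item[(ii)] {\em\citep{shapley}} Let $\X$ be finite, $\F=2^\X$, and $\lP$ be $2$-monotone. For an ordering $x_1,\dots,x_n$ of $\X$, put $S_i=\{x_1,\dots,x_i\}$, $S_0=\emptyset$, and $P(\{x_i\})=\lP(S_i)-\lP(S_{i-1})$. Then $\M(\lP)$ is the convex hull of the probabilities so obtained.
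\item[(iii)] {\em\citep{beiglboeck}} Let $\X,\Y$ be Polish, $P\in\Delta^{\mathrm{ca}}_\X$, $Q\in\Delta^{\mathrm{ca}}_\Y$, and $c:\X\times\Y\to[0,\infty)$ be Borel with $\OT_c(P,Q)<\infty$. Then $\OT_c(P,Q)$ is the supremum of $\int\varphi\dd P+\int\psi\dd Q$ over integrable Borel $\varphi,\psi$, with values in $[-\infty,\infty)$, such that $\varphi(x)+\psi(y)\le c(x,y)$ for all $x,y$.
\end{enumerate}
\end{proposition}

Bounded potentials suffice in (iii): since $c\ge0$, truncating both $\varphi$ and $\psi$ to $[-n,n]$ preserves the constraint.

\begin{lemma}[Unbounded Integrands]\label{trunc}
Let $\mathcal{K}\subseteq\Delta^{\mathrm{fa}}_\X$ be nonempty and compact, and let $f:\X\to[0,\infty]$ be measurable. Then $\min_{P\in\mathcal{K}}\int f\dd P$ exists and equals $\sup_n\min_{P\in\mathcal{K}}\int (f\wedge n)\dd P$. Hence the identity in Proposition \ref{facts}(i) also holds for such $f$.
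\end{lemma}

\begin{proof}
Let $s$ be the supremum. Every $P\in\mathcal{K}$ has $\int f\dd P=\sup_n\int (f\wedge n)\dd P\ge s$. The sets $\{P\in\mathcal{K}:\int (f\wedge n)\dd P\le s\}$ are nonempty, compact and decreasing in $n$, and a common point attains $s$. For the last claim, take $\mathcal{K}=\M(\nu)$.
\end{proof}

\section{Main Results}\label{main}

From now on, a \emph{cost} is a measurable function $c:\X\times\Y\to[0,\infty]$, and $k\in\{2,3,\dots,\infty\}$. We answer Question 1 in Sections \ref{sec-equiv} and \ref{sec-contam}, and Question 2 in Sections \ref{sec-nec}--\ref{sec-pmm}.

\subsection{Equivalence Between $k$-Monotone LPK and Classical Transport}\label{sec-equiv}

\begin{definition}[LPK and $k$-Monotone LPK]\label{def-lpk}
Given lower probabilities $\lP$ on $\X$ and $\lQ$ on $\Y$, let $\Gamma(\lP,\lQ)$ be the set of lower probabilities $\la$ on $\X\times\Y$ with $\la(A\times\Y)=\lP(A)$ and $\la(\X\times B)=\lQ(B)$, for all $A\in\F$ and $B\in\cG$. Let $\Gamma_k(\lP,\lQ)$ consist of its $k$-monotone elements. The values of LPK and of $k$-monotone LPK are
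$$L(c)\coloneqq\inf_{\la\in\Gamma(\lP,\lQ)}\int c\dd\la,\qquad L_k(c)\coloneqq\inf_{\la\in\Gamma_k(\lP,\lQ)}\int c\dd\la,$$
where $\inf\emptyset=\infty$.
\end{definition}

The first problem is \citet[Definition 9]{caprio}. As there, no continuity is required of the plans. We compare both problems with a linear one.

\begin{definition}[Classical Transport Between the Cores]
Let $\cC(\lP,\lQ)$ be the compact set of all $\pi\in\Delta^{\mathrm{fa}}_{\X\times\Y}$ whose marginals lie in $\M(\lP)$ and $\M(\lQ)$. Put
$$K(c)\coloneqq\inf_{\pi\in\cC(\lP,\lQ)}\int c\dd\pi,\qquad D(c)\coloneqq\sup\left\{\int\varphi\dd\lP+\int\psi\dd\lQ\right\},$$
where the supremum is over bounded measurable $\varphi,\psi$ with $\varphi(x)+\psi(y)\le c(x,y)$ for all $x,y$.
\end{definition}

The next lemma is a standard Hahn-Banach argument; compare \citet{rueschendorf} and \citet[Chapter 3]{walley}.

\begin{lemma}[Duality Between the Cores]\label{dual}
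If $\lP$ and $\lQ$ are $2$-monotone, then for every cost $c$ the infimum $K(c)$ is attained, and $D(c)=K(c)\le L_k(c)$.
\end{lemma}

\begin{proof}
The marginals of any $\pi\in\cC(\lP,\lQ)$ dominate $\lP$ and $\lQ$. Integrating the constraint on $(\varphi,\psi)$ against $\pi$ therefore gives $D(c)\le K(c)$.

Regard $D$ as a functional on all bounded measurable $f:\X\times\Y\to\mathbb{R}$. It satisfies $\inf f\le D(f)\le\sup f$. By Proposition \ref{facts}(i), it is superadditive and positively homogeneous. For bounded $c$, the Hahn-Banach theorem gives a linear functional $\ell\ge D$ with $\ell(c)=D(c)$. Since $\ell(f)\ge\inf f$ for all $f$, this functional is integration against some $\pi\in\Delta^{\mathrm{fa}}_{\X\times\Y}$. We have $\pi(A\times\Y)\ge D(\one_{A\times\Y})\ge\lP(A)$, and likewise on $\Y$. Hence $\pi\in\cC(\lP,\lQ)$ and $K(c)\le D(c)$. For general $c$, Lemma \ref{trunc} gives attainment, and $K(c)=\sup_nD(c\wedge n)\le D(c)$.

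Finally, if $\la\in\Gamma_k(\lP,\lQ)$, then $\M(\la)\subseteq\cC(\lP,\lQ)$. By Lemma \ref{trunc},
\begin{equation}\label{lowerexp}
\int c\dd\la=\min_{\pi\in\M(\la)}\int c\dd\pi\ge K(c).\qedhere
\end{equation}
\end{proof}

To reverse the inequality, we must find a plan below a given $\pi$. We first split each marginal into pieces, one for each point, whose total masses follow a given element of the core.

\begin{lemma}[Allocation Along a Core Element]\label{alloc}
Let $\X$ be finite, $\F=2^\X$, $\lP$ be $(k+1)$-monotone, and $P\in\M(\lP)$. Then there are $k$-monotone lower probabilities $\lP_x$, indexed by the points with $P(\{x\})>0$, such that
$$\lP=\sum_xP(\{x\})\,\lP_x\qquad\text{and}\qquad\lP_x(A)=0\ \text{ whenever }x\notin A.$$
\end{lemma}

\begin{proof}
It is enough to find $k$-monotone set functions $(u_x)_{x\in\X}$ with
\begin{equation}\label{pieces}
\sum_xu_x=\lP,\qquad u_x(\X)=P(\{x\}),\qquad u_x(A)=0\ \text{ if }x\notin A.
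\end{equation}
Indeed, $u_x$ vanishes identically when $P(\{x\})=0$, and otherwise we put $\lP_x=u_x/P(\{x\})$.

The set of $P$ for which \eqref{pieces} can be met is convex. By Proposition \ref{facts}(ii), we may therefore assume that $P$ comes from an ordering $x_1,\dots,x_n$. Define
$$u_{x_i}(A)\coloneqq\lP(A\cap S_i)-\lP(A\cap S_{i-1})=(\nabla_{S_{i-1}}\lP)(A\cap S_i).$$
This function is $k$-monotone by \eqref{recursion} and Lemma \ref{closure}. The sum over $i$ telescopes to $\lP(A)$, and $u_{x_i}(\X)=P(\{x_i\})$. If $x_i\notin A$, then $A\cap S_i=A\cap S_{i-1}$, so $u_{x_i}(A)=0$.
\end{proof}

We can now prove our main result.

\begin{theorem}[$k$-Monotone LPK Coincides with Classical Transport Between the Cores]\label{main-thm}
Let $\lP$ and $\lQ$ be $(k+1)$-monotone lower probabilities on arbitrary measurable spaces.
\begin{enumerate}
\item[(i)] Every $\pi\in\cC(\lP,\lQ)$ lies in the core of some $\la\in\Gamma_k(\lP,\lQ)$.
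\item[(ii)] For every cost $c$, the infimum $L_k(c)$ is attained, and $L_k(c)=K(c)=D(c)$.
\item[(iii)] A plan $\la\in\Gamma_k(\lP,\lQ)$ is optimal if and only if its core contains a minimizer for $K(c)$. Every minimizer for $K(c)$ lies in the core of an optimal plan.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (i) for finite spaces in which all subsets are measurable. Let $P$ and $Q$ be the marginals of $\pi$, and take $(\lP_x)$ and $(\lQ_y)$ from Lemma \ref{alloc}. Summing over the points of positive $\pi$-mass, define
\begin{equation}\label{plan}
\la(E)\coloneqq\sum_{(x,y)}\pi(\{(x,y)\})\;\lP_x(E^y)\;\lQ_y(E_x).
\end{equation}
Taking sections preserves intersections and the empty set, so $\la$ is $k$-monotone by Lemma \ref{closure}. If $(x,y)\notin E$, then $x\notin E^y$, and so $\lP_x(E^y)=0$. Both factors are at most $1$, hence $\la(E)\le\pi(E)$.

For $E=A\times\Y$ we have $E^y=A$ and $\lQ_y(E_x)=\one_A(x)$. Since $\lP_x(A)\one_A(x)=\lP_x(A)$,
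$$\la(A\times\Y)=\sum_{(x,y)}\pi(\{(x,y)\})\,\lP_x(A)=\sum_xP(\{x\})\,\lP_x(A)=\lP(A).$$
By symmetry, the second marginal is $\lQ$. Proposition \ref{facts}(i) shows that $\la$ is a lower probability, and the finite case is proved.

For general spaces, let $\mathcal{A}$ and $\mathcal{B}$ be finite partitions of $\X$ and $\Y$ into nonempty measurable cells. Treating cells as points, $\lP$, $\lQ$ and $\pi$ induce set functions to which the finite case applies. Call $\beta$ the resulting plan on $\mathcal{A}\times\mathcal{B}$, and put
$$\la_{\mathcal{A},\mathcal{B}}(E)\coloneqq\beta\big(\{(A,B)\in\mathcal{A}\times\mathcal{B}:A\times B\subseteq E\}\big),\qquad E\in\F\otimes\cG.$$
This function is $k$-monotone by Lemma \ref{closure}, and it is at most $\pi(E)$. Its marginals agree with $\lP$ and $\lQ$ on unions of cells. Direct the pairs $(\mathcal{A},\mathcal{B})$ by refinement. By Tychonoff's theorem, a subnet converges in $[0,1]^{\F\otimes\cG}$ to some $\la$, which is $k$-monotone and satisfies $\la\le\pi$. Any fixed $A\in\F$ or $B\in\cG$ is eventually a union of cells, so the marginals of $\la$ are $\lP$ and $\lQ$. By Proposition \ref{facts}(i), $\la\in\Gamma_k(\lP,\lQ)$, which proves (i).

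Now let $\pi$ be any minimizer for $K(c)$, and take $\la\le\pi$ from (i). Then $\int c\dd\la\le\int c\dd\pi=K(c)$. Together with Lemma \ref{dual}, this proves (ii) and the second sentence of (iii). The first sentence of (iii) follows from (ii) and \eqref{lowerexp}.
\end{proof}

Under the usual topological assumptions, only countably additive probabilities are needed. The proof of the following corollary is in Appendix \ref{app-ca}.

\begin{corollary}[Countably Additive Version]\label{cor-ca}
In Theorem \ref{main-thm}, let $\X,\Y$ be Polish and $c$ be lower semicontinuous. Suppose that $\lP(A)=\sup\{\lP(C):C\subseteq A\text{ compact}\}$ for all $A\in\F$, and likewise for $\lQ$. Then
$$L_k(c)=\min\big\{\OT_c(P,Q):P\in\M(\lP)\cap\Delta^{\mathrm{ca}}_\X,\ Q\in\M(\lQ)\cap\Delta^{\mathrm{ca}}_\Y\big\}.$$
\end{corollary}

\begin{corollary}[Kantorovich-Rubinstein Duality]\label{cor-kr}
In Theorem \ref{main-thm}, let $\X=\Y$ be a separable metric space with metric $d$. Then
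$$L_k(d)=\sup\left\{\int f\dd\lP+\int(-f)\dd\lQ:f\text{ bounded and $1$-Lipschitz}\right\}.$$
\end{corollary}

\begin{proof}
Each pair $(f,-f)$ is admissible for $D(d)$. Conversely, given an admissible $(\varphi,\psi)$, let $f(x)=\inf_y\{d(x,y)-\psi(y)\}$. This function is $1$-Lipschitz and satisfies $\varphi\le f\le-\psi$. So it is bounded, and $(f,-f)$ does at least as well as $(\varphi,\psi)$.
\end{proof}

\begin{remark}[On the Scope of Theorem \ref{main-thm}]
The theorem covers all belief functions, that is, all $\infty$-monotone lower probabilities. For $k=2$ it also covers every distorted probability $A\mapsto P(A)^a$ with real $a\ge2$. Indeed, it suffices to work in a finite algebra. There, the identity $\nabla_{S\cap T}\nu=\nabla_S\nu+(\nabla_T\nu)(\cdot\cap S)$ reduces the verification to complements of atoms, for which the successive differences are ordinary finite differences of $t\mapsto t^a$ of order at most three. If $2<a<3$ and $P$ is non-atomic, the fourth differences are negative, so these marginals are not belief functions.
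\end{remark}

\subsection{The Case of $\epsilon$-Contaminated Credal Sets}\label{sec-contam}

In this subsection, $\X$ and $\Y$ are Polish, $P\in\Delta^{\mathrm{ca}}_\X$, $Q\in\Delta^{\mathrm{ca}}_\Y$, and $c$ is a finite Borel cost with $\OT_c(P,Q)<\infty$. The lower envelope of $\{(1-\epsilon)P+\epsilon R:R\in\Delta^{\mathrm{fa}}_\X\}$ is
$$\lP_\epsilon(A)=(1-\epsilon)P(A)+\epsilon\,\one_{\{A=\X\}}.$$
It is $\infty$-monotone by Lemma \ref{closure}, and $\int\varphi\dd\lP_\epsilon=(1-\epsilon)\int\varphi\dd P+\epsilon\inf\varphi$ for bounded Borel $\varphi$. Define $\lQ_\eta$ in the same way. The levels $\epsilon,\eta\in[0,1]$ may differ.

We add an isolated point $*$ to each space, a device that \citet{caffarelli} use for partial transport. On $\hat\X=\X\cup\{*\}$ let $\hat P=(1-\epsilon)P+\epsilon\delta_*$, and on $\hat\Y=\Y\cup\{*\}$ let $\hat Q=(1-\eta)Q+\eta\delta_*$. Write $\langle z\rangle=\{z\}$ for an ordinary point, and let $\langle*\rangle$ be the whole original space. Put
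$$\hat c(\hat x,\hat y)\coloneqq\inf_{\langle\hat x\rangle\times\langle\hat y\rangle}c,\qquad h(E)\coloneqq\{(\hat x,\hat y):\langle\hat x\rangle\times\langle\hat y\rangle\subseteq E\}.$$
Projections of Borel sets are analytic, so $\hat c$ and $h(E)$ are universally measurable for Borel $E$.

\begin{theorem}[Solution for Contaminations of Arbitrary Levels]\label{contam}
For the marginals $\lP_\epsilon$ and $\lQ_\eta$, and for every $k$,
$$L_k(c)=\OT_{\hat c}(\hat P,\hat Q).$$
If $\hat\gamma$ is optimal on the right, then $\hat\gamma\circ h$ is optimal on the left.
\end{theorem}

\begin{proof}
Let $\hat\gamma\in\Gamma^{\mathrm{ca}}(\hat P,\hat Q)$. By Lemma \ref{closure}, $\hat\gamma\circ h$ is $\infty$-monotone. We have $h(A\times\Y)=A\times\hat\Y$ for $A\ne\X$, and $h(\X\times\Y)=\hat\X\times\hat\Y$. So the first marginal of $\hat\gamma\circ h$ is $\lP_\epsilon$, and similarly the second is $\lQ_\eta$. From $\{\hat c>t\}\subseteq h(\{c>t\})\subseteq\{\hat c\ge t\}$ we get $\int c\dd(\hat\gamma\circ h)=\int\hat c\dd\hat\gamma$. Hence $L_k(c)\le\OT_{\hat c}(\hat P,\hat Q)$.

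By Theorem \ref{main-thm}, it remains to prove $\OT_{\hat c}(\hat P,\hat Q)\le D(c)$. The left side is finite: take a coupling of $P$ and $Q$ of finite cost, and independently replace its coordinates by $*$ with probabilities $\epsilon$ and $\eta$. Choose Borel sets $N,N'$ with $P(N)=Q(N')=0$, outside which $\hat c(\cdot,*)$ and $\hat c(*,\cdot)$ are Borel. Setting $\hat c$ to $0$ on $(N\times\{*\})\cup(\{*\}\times N')$ gives a finite Borel cost that is at most $\hat c$ and has the same integral under every coupling. We apply Proposition \ref{facts}(iii) to it. It is then enough to show that
$$\int\hat\varphi\dd\hat P+\int\hat\psi\dd\hat Q\le D(c)$$
for all bounded Borel $\hat\varphi,\hat\psi$ with $\hat\varphi(\hat x)+\hat\psi(\hat y)\le\hat c(\hat x,\hat y)$.

Put $\varphi(x)=\max\{\hat\varphi(x),\hat\varphi(*)\}$ and $\psi(y)=\max\{\hat\psi(y),\hat\psi(*)\}$. Each of $\hat c(x,y)$, $\hat c(x,*)$, $\hat c(*,y)$ and $\hat c(*,*)$ is at most $c(x,y)$, so $\varphi(x)+\psi(y)\le c(x,y)$. Moreover, $\int\varphi\dd\lP_\epsilon=(1-\epsilon)\int\varphi\dd P+\epsilon\inf\varphi\ge\int\hat\varphi\dd\hat P$, and likewise for $\psi$. This gives the required inequality.
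\end{proof}

\begin{corollary}[Restricted Plans Are Optimal Among All $2$-Monotone Plans]\label{cor-caprio}
Let $\epsilon\in[0,1)$. The infimum of $\int c\dd\nu$ over all $2$-monotone set functions $\nu$ with marginals $(1-\epsilon)P$ and $(1-\epsilon)Q$ is $(1-\epsilon)\OT_c(P,Q)$. For $\gamma\in\Gamma^{\mathrm{ca}}(P,Q)$, the plan $(1-\epsilon)\gamma$ attains it if and only if $\gamma$ is optimal in \eqref{classical}.
\end{corollary}

\begin{proof}
These $\nu$ are the elements of $\Gamma_2(P,Q)$ multiplied by $1-\epsilon$. Apply Theorem \ref{contam} with both levels equal to $0$.
\end{proof}

This is the theorem of \citet{caprio}, in his unnormalized convention, with all $2$-monotone plans allowed to compete. For the coherent envelopes, the answer is a partial transport problem.

\begin{corollary}[Partial Transport and a Brenier-Type Theorem]\label{cor-brenier}
Let $\X=\Y$, let $c(x,x)=0$ for all $x$, and put $m=(1-\epsilon-\eta)^+$. For the marginals $\lP_\epsilon$ and $\lQ_\eta$,
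\begin{equation}\label{partial}
L_k(c)=\inf\left\{\int c\dd\gamma:\gamma_\X\le(1-\epsilon)P,\ \gamma_\Y\le(1-\eta)Q,\ \gamma(\X\times\Y)=m\right\},
\end{equation}
where $\gamma$ ranges over Borel measures, with marginals $\gamma_\X$ and $\gamma_\Y$.

Suppose in addition that $\X=\mathbb{R}^n$, $c(x,y)=|x-y|^2$, $m>0$, $P$ and $Q$ have finite second moments, and $P$ is absolutely continuous. Then there are a convex function $\Phi$ and a measure $\mu\le(1-\epsilon)P$ of mass $m$, with $(\nabla\Phi)_\#\mu\le(1-\eta)Q$, such that
$$\la(E)=\mu(\{x:(x,\nabla\Phi(x))\in E\})+\mu'(\{x:E_x=\Y\})+\nu'(\{y:E^y=\X\})$$
is optimal for every $k$. Here $\mu'=(1-\epsilon)P-\mu$ and $\nu'=(1-\eta)Q-(\nabla\Phi)_\#\mu$.
\end{corollary}

\begin{proof}
The cost $\hat c$ vanishes outside $\X\times\Y$. To extend a measure $\gamma$ on $\X\times\Y$ to a coupling of $\hat P$ and $\hat Q$, we must place $(1-\epsilon)P-\gamma_\X$ on $\X\times\{*\}$, place $(1-\eta)Q-\gamma_\Y$ on $\{*\}\times\Y$, and give mass $\gamma(\X\times\Y)-(1-\epsilon-\eta)$ to $(*,*)$. This is possible exactly when the marginals of $\gamma$ are dominated as in \eqref{partial} and its mass is at least $m$. Scaling $\gamma$ down to mass $m$ does not increase its cost, so \eqref{partial} follows from Theorem \ref{contam}.

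In the quadratic case, the feasible set in \eqref{partial} is tight and weakly closed, so a minimizer $\gamma$ exists. It is optimal between its own marginals, which have finite second moments, and $\mu\coloneqq\gamma_\X$ is absolutely continuous. Under these conditions, Brenier's theorem (\citealp{brenier}; \citealp[Theorem 2.12]{villani}) gives $\gamma=(\mathrm{id},\nabla\Phi)_\#\mu$ with $\Phi$ convex. The displayed plan is $\hat\gamma\circ h$, for the extension $\hat\gamma$ of $\gamma$.
\end{proof}

\begin{remark}[On Monge's Problem]
Take $\epsilon=\eta\in(0,1)$ in \eqref{partial}, and suppose $\OT_c(P,Q)>0$. Scaling couplings of $P$ and $Q$ by $m$ gives $L_k(c)\le(1-2\epsilon)^+\OT_c(P,Q)$. On the other hand, a measurable $T$ with $\lP_\epsilon\circ T^{-1}=\lQ_\epsilon$ satisfies $T_\#P=Q$, so $\int c(x,T(x))\,\lP_\epsilon(\mathrm{d}x)\ge(1-\epsilon)\OT_c(P,Q)$. For the coherent envelopes and these costs, Monge's value is therefore always strictly larger than Kantorovich's. The possibility of such a gap was raised in \citet[Remark 1]{caprio}.
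\end{remark}

\subsection{Necessity of $(k+1)$-Monotonicity}\label{sec-nec}

We need the known fact that a $2$-monotone lower probability splits along any event to which it gives a precise probability; see \citet{nehring}. We include the short proof.

\begin{lemma}[Splitting Along a Precise Event]\label{split}
Let $\la$ be a $2$-monotone lower probability with $\la(H)+\la(H^c)=1$. Then $\la(E)=\la(E\cap H)+\la(E\cap H^c)$ for every event $E$.
\end{lemma}

\begin{proof}
Superadditivity gives ``$\ge$''. By supermodularity, $\la(E\cap H)\ge\la(E)+\la(H)-\la(E\cup H)$, and the same holds for $H^c$. Add these two inequalities, and use $\la(E\cup H)+\la(E\cup H^c)\le1+\la(E)$.
\end{proof}

\begin{theorem}[Characterization of the Marginals with Classical Transport]\label{converse}
Let $\lP$ be any lower probability on $\X$, and let $Q\in\Delta^{\mathrm{ca}}_\Y$ be non-atomic. The following are equivalent.
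\begin{enumerate}
\item[(a)] $\lP$ is $(k+1)$-monotone.
\item[(b)] For every $(k+1)$-monotone second marginal, on any measurable space, $L_k(c)=K(c)$ for all costs $c$.
\item[(c)] For the marginals $\lP$ and $Q$, $L_k(c)=K(c)$ whenever $c$ is the indicator of a measurable rectangle.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{main-thm} shows that (a) implies (b), and (b) implies (c) because $Q$ is $\infty$-monotone. Assume (c), and fix $S\in\F$. By \eqref{recursion}, it is enough to show that $\nabla_S\lP$ is $k$-monotone.

Let $s=\lP(S)$. Choose $P\in\M(\lP)$ with $P(S)=s$, and $B\in\cG$ with $Q(B)=s$. Define
$$\pi(E)\coloneqq\int_SQ(E_x\mid B)\,P(\mathrm{d}x)+\int_{S^c}Q(E_x\mid B^c)\,P(\mathrm{d}x),$$
omitting a term if its conditioning event is null. This finitely additive probability has marginals $P$ and $Q$, and $\pi(S\times B^c)=0$. By (c), $L_k(\one_{S\times B^c})=0$. By Lemma \ref{closure} and Proposition \ref{facts}(i), the set $\Gamma_k(\lP,Q)$ is closed in $[0,1]^{\F\otimes\cG}$, hence compact. So it contains a plan $\la$ with $\la(S\times B^c)=0$.

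Put $\nu_0(A)=\la(A\times B^c)$ and $\nu_1(A)=\la(A\times B)$. Both are $k$-monotone by Lemma \ref{closure}. Lemma \ref{split}, with $H=\X\times B$, gives $\lP=\nu_0+\nu_1$. Since $\nu_0(S)=0$, we get $\nu_1(A\cap S)=\lP(A\cap S)$ for all $A\in\F$. In particular, $\nu_1(S)=s=\nu_1(\X)$. By supermodularity,
$$\nu_1(A\cap S)\ge\nu_1(A)+\nu_1(S)-\nu_1(A\cup S)=\nu_1(A).$$
Thus $\nu_1(A)=\lP(A\cap S)$, and $\nabla_S\lP=\nu_0$ is $k$-monotone.
\end{proof}

The obstruction already appears on a very small space.

\begin{corollary}[A Duality Gap for $2$-Monotone Marginals]\label{counter}
Let $\X=\{1,2,3\}$ and $\lP(A)=(|A|-1)^+/2$. Let $Q$ be uniform on $\Y=\{0,1\}$, and let $c$ be the indicator of $\{1,2\}\times\{0\}$. Both marginals are $2$-monotone and $\Gamma_2(\lP,Q)\ne\emptyset$, but $L_2(c)=1/4$ and $D(c)=0$.
\end{corollary}

\begin{proof}
The function $\lP$ is increasing and convex in $|A|$, hence $2$-monotone. The set function $E\mapsto(\lP(E^0)+\lP(E^1))/2$ belongs to $\Gamma_2(\lP,Q)$.

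Let $\la\in\Gamma_2(\lP,Q)$ and $\nu_y(A)=\la(A\times\{y\})$. As above, $\nu_0$ and $\nu_1$ are $2$-monotone and sum to $\lP$, so they vanish on singletons. For distinct two-element sets $A$ and $A'$, the supermodular inequality for $\lP$ is an equality. It is then an equality for $\nu_0$ too, that is, $\nu_0(A)+\nu_0(A')=\nu_0(\X)=1/2$. Hence $\nu_0$ equals $1/4$ on all three two-element sets, and $\int c\dd\la=1/4$.

The probability with masses $1/4,1/4,1/2$ at $(1,1),(2,1),(3,0)$ lies in $\cC(\lP,Q)$ and has cost $0$. By Lemma \ref{dual}, $D(c)=0$.
\end{proof}

On finite spaces all continuity requirements are void. Corollary \ref{counter} is therefore a counterexample to the duality formula at the end of \citet[Section 4]{gal}.

\subsection{The Unrestricted LPK Problem}\label{sec-unres}

We now admit every coherent plan. As for general capacities \citep{ghossoub}, a least plan exists. For precise marginals, formula \eqref{least} below is a finitely additive form of a theorem of \citet{strassen}.

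\begin{theorem}[Solution of the Unrestricted LPK]\label{unrestricted}
Let $\lP$ and $\lQ$ be $2$-monotone. Then
\begin{equation}\label{least}
\la_*(E)\coloneqq\min_{\pi\in\cC(\lP,\lQ)}\pi(E)=\sup\{\lP(A)+\lQ(B)-1:A\in\F,\ B\in\cG,\ A\times B\subseteq E\}
\end{equation}
is the least element of $\Gamma(\lP,\lQ)$, so $L(c)=\int c\dd\la_*$ for every cost. Moreover, $L(c)=K(c)$ for all costs if and only if $\lP$ or $\lQ$ takes only the values $0$ and $1$.
\end{theorem}

\begin{proof}
Call $\sigma$ the supremum in \eqref{least}. By Lemma \ref{dual}, $\la_*(E)=D(\one_E)$. The potentials $\one_A$ and $\one_B-1$ show that $D(\one_E)\ge\sigma$. Conversely, let $(\varphi,\psi)$ be admissible for $\one_E$. After moving a constant from one to the other, $\sup\psi=0$, and then $\varphi\le1$. For every $t$ we have $\{\varphi>t\}\times\{\psi>-t\}\subseteq E$. Using $\varphi\le\varphi^+$ and $\psi\le(\psi+1)^+-1$,
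$$\int\varphi\dd\lP+\int\psi\dd\lQ\le\int_0^1\big[\lP(\{\varphi>t\})+\lQ(\{\psi>-t\})-1\big]\dd t\le\sigma.$$
This proves \eqref{least}.

If $A\times B\subseteq A_0\times\Y$, then $A\subseteq A_0$ or $B=\emptyset$. So $\la_*(A_0\times\Y)=\lP(A_0)$, and by symmetry $\la_*\in\Gamma(\lP,\lQ)$. Any $\la\in\Gamma(\lP,\lQ)$ is the lower envelope of $\M(\la)\subseteq\cC(\lP,\lQ)$, hence $\la\ge\la_*$.

Suppose that $a=\lP(A)$ and $b=\lQ(B)$ both lie in $(0,1)$, and let $c(x,y)=\one_A(x)+\one_B(y)$. Then $K(c)\ge a+b$. A rectangle contained in $\{c>0\}$ has its first side in $A$ or its second side in $B$, and $\{c>1\}=A\times B$. By \eqref{least},
$$L(c)=\max\{a,b\}+(a+b-1)^+<a+b.$$

Suppose instead that $\lP$ is $\{0,1\}$-valued. Then $\la_*(E)=\sup\{\lQ(B):\lP(A)=1,\ A\times B\subseteq E\}$. Let $A_i\times B_i\subseteq E_i$ and $\lP(A_i)=1$, for $i=1,2$. The set $A=A_1\cap A_2$ has $\lP(A)=1$, and
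$$A\times(B_1\cup B_2)\subseteq E_1\cup E_2,\qquad A\times(B_1\cap B_2)\subseteq E_1\cap E_2.$$
So $\la_*$ inherits supermodularity from $\lQ$. Its core is $\cC(\lP,\lQ)$, and \eqref{lowerexp} gives $L(c)=K(c)$.
\end{proof}

\subsection{Pari-Mutuel Marginals and Vanishing Imprecision}\label{sec-pmm}

One may hope that the gap in Theorem \ref{converse} is small when the marginals are nearly precise. We show that it need not be. The \emph{pari-mutuel model} of level $\epsilon\in[0,1)$ around $P$ \citep[Section 2.9]{walley} is
$$\lP^{\mathrm{pm}}_\epsilon(A)\coloneqq\frac{(P(A)-\epsilon)^+}{1-\epsilon}.$$
It is $2$-monotone and, like $\lP_\epsilon$, differs from $P$ by at most $\epsilon$ on every event.

\begin{theorem}[The Limit Problem for Pari-Mutuel Marginals]\label{pmm}
Let $P$ and $Q$ be non-atomic Borel probabilities on compact metric spaces $\X$ and $\Y$. Let $c$ be a finite continuous cost, and $\theta\in[0,1]$. Write $L_2^\epsilon(c)$ for the value of $2$-monotone LPK with marginals $\lP^{\mathrm{pm}}_\epsilon$ and $\lQ^{\mathrm{pm}}_{\theta\epsilon}$, and put
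$$V_\theta(c)\coloneqq\inf\left\{\int c\dd\gamma:\gamma\in\Gamma^{\mathrm{ca}}(P,Q),\ \gamma\ge P\otimes\rho\text{ for some Borel measure $\rho$ on $\Y$ of mass }1-\theta\right\}.$$
Then $L_2^\epsilon(c)\le V_\theta(c)$ for all $\epsilon\in(0,1)$, and $\lim_{\epsilon\downarrow0}L_2^\epsilon(c)=V_\theta(c)$.
\end{theorem}

The proof is in Appendix \ref{app-pmm}. The limit depends on the ratio of the two levels. For equal levels it is $V_1(c)=\OT_c(P,Q)$. For a precise second marginal it is $V_0(c)=\int c\dd(P\otimes Q)$, the cost of the independent coupling. As an example, let $P=Q$ be uniform on $[0,1]$ and $c(x,y)=|x-y|$. Then $K(c)=0$ for every $\epsilon$. However, $V_\theta(c)\ge(1-\theta)/4$, because $\int_0^1|x-y|\dd x\ge1/4$ for all $y$.

\section{Conclusion}\label{concl}

The agreement with classical transport, found by Caprio for restricted plans between $\epsilon$-contaminations, holds over all $2$-monotone plans between any two $3$-monotone lower probabilities. No larger class of marginals that contains a non-atomic probability has this property.

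Two problems remain open. First, Theorem \ref{converse} characterizes the marginals that work against every $3$-monotone partner. It does not characterize the individual pairs with $L_2=K$ when both marginals are imprecise. Second, on infinite spaces the plan in Theorem \ref{main-thm} comes from compactness, and we have not shown that it can be chosen continuous when the marginals are.

\appendix

\section{Proof of Corollary \ref{cor-ca}}\label{app-ca}

Every coupling of two elements of the cores lies in $\cC(\lP,\lQ)$. By Theorem \ref{main-thm}, it is thus enough to find a countably additive minimizer for $K(c)$. Let $\pi$ be a finitely additive one.

Embed $\X$ and $\Y$ as $G_\delta$ subsets of compact metric spaces $\bar\X$ and $\bar\Y$. By the Riesz representation theorem, there is a Borel probability $\gamma$ on $\bar\X\times\bar\Y$ with $\int g\dd\gamma=\int g|_{\X\times\Y}\dd\pi$ for all continuous $g$. Approximating indicators from above gives
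\begin{equation}\label{closed}
\gamma(F)\ge\pi(F\cap(\X\times\Y))\qquad\text{for all closed }F\subseteq\bar\X\times\bar\Y.
\end{equation}
In particular, $\gamma(C\times\bar\Y)\ge\lP(C)$ for compact $C\subseteq\X$. By the regularity assumption, $\gamma(A\times\bar\Y)\ge\lP(A)$ for all $A\in\F$. Likewise, $\gamma(\bar\X\times B)\ge\lQ(B)$ for all $B\in\cG$. Taking $A=\X$ and $B=\Y$ shows that $\gamma$ is carried by $\X\times\Y$, and so $\gamma\in\cC(\lP,\lQ)$.

Passing to complements in \eqref{closed}, we get $\gamma(U)\le\pi(U)$ for every open $U\subseteq\X\times\Y$. The sets $\{c>t\}$ are open, hence $\int c\dd\gamma\le\int c\dd\pi=K(c)$. \hfill\qedsymbol

\section{Proof of Theorem \ref{pmm}}\label{app-pmm}

Put $p=1-\epsilon$ and $q=1-\theta\epsilon$. We work with the conjugate $f(E)=1-\la(E^c)$ of a plan. The $2$-monotone plans correspond to the increasing submodular $f$ such that
\begin{equation}\label{conj}
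f(A\times\Y)=\min\{1,P(A)/p\},\qquad f(\X\times B)=\min\{1,Q(B)/q\}.
\end{equation}
A probability $\pi$ lies in $\M(\la)$ if and only if $\pi\le f$.

\medskip
\emph{Upper bound.} Let $(\gamma,\rho)$ be feasible for $V_\theta(c)$. Then $\rho\le Q$, so $\rho$ has a density $r:\Y\to[0,1]$ with respect to $Q$. The measure $\gamma-P\otimes\rho$ has marginals $\theta P$ and $(1-r)Q$. Disintegrate it as $(1-r(y))\,\sigma_y(\mathrm{d}x)\,Q(\mathrm{d}y)$, with $\sigma_y\in\Delta^{\mathrm{ca}}_\X$. Define
$$m_y\coloneqq\frac{r(y)}{pq}\,P+\frac{1-r(y)}{q}\,\sigma_y,\qquad f(E)\coloneqq\min\left\{1,\int\min\{m_y(E^y),1/q\}\,Q(\mathrm{d}y)\right\}.$$
Truncation at a constant and integration preserve the increasing submodular functions, so $f$ is one.

Since $m_y(\X)\ge1/q$, the second identity in \eqref{conj} holds. If $P(A)\le p$, then $m_y(A)\le1/q$, and so
$$\int\min\{m_y(A),1/q\}\,Q(\mathrm{d}y)=\left(\frac{1-\theta}{pq}+\frac{\theta}{q}\right)P(A)=\frac{P(A)}{p},$$
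where we used $1-\theta+\theta p=q$. If $P(A)>p$, then $A$ contains a set of probability $p$, and $f(A\times\Y)=1$. So the first identity in \eqref{conj} holds too.

The conditional law of $\gamma$ given $y$ is $r(y)P+(1-r(y))\sigma_y$, which is at most $\min\{m_y,1/q\}$ on every event. Thus $\gamma\le f$, and the plan conjugate to $f$ costs at most $\int c\dd\gamma$. This proves $L_2^\epsilon(c)\le V_\theta(c)$.

\medskip
\emph{Lower bound.} Fix $\tau>0$. Choose finite Borel partitions $(A_i)$ of $\X$ and $(B_j)$ of $\Y$, into nonempty cells of probability at most $1/2$, such that $c$ oscillates by at most $\tau$ on each $A_i\times B_j$. Let $0<\epsilon<1/2$, and let $\la$ be a $2$-monotone plan with conjugate $f$.

For disjoint events $G$ and $H$, put $I(G,H)=f(G)+f(H)-f(G\cup H)$. By submodularity, $I$ is nonnegative and increasing in each argument. If $A,A'$ are disjoint and $P(A\cup A')\le p$, then $I(A\times\Y,A'\times\Y)=0$ by \eqref{conj}. For such $A,A'$ and every $B$, it follows that
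\begin{equation}\label{rows}
f((A\cup A')\times B)=f(A\times B)+f(A'\times B).
\end{equation}

Let $f_{ij}=f(A_i\times B_j)$ and $s_j=\sum_if_{ij}-Q(B_j)/q$. Subadditivity and \eqref{conj} give $s_j\ge0$ and $\sum_jf_{ij}\ge P(A_i)/p$. Therefore $\sum_js_j\ge1/p-1/q\ge(1-\theta)\epsilon$. We can thus choose numbers $\rho_j\in[0,s_j/\epsilon]$ with $\sum_j\rho_j=1-\theta$.

Let $C\subseteq A_i$ have $P(C)=\epsilon$. Both $\X\setminus C$ and $A_i$ have probability at most $p$, so \eqref{rows} yields
$$\sum_{i'}f_{i'j}-f(C\times B_j)=f((\X\setminus C)\times B_j)\le Q(B_j)/q.$$
Hence $f(C\times B_j)\ge s_j\ge\epsilon\rho_j$. Since $P$ is non-atomic, $A_i$ contains $\lfloor P(A_i)/\epsilon\rfloor$ disjoint such sets $C$. By \eqref{rows} again,
\begin{equation}\label{fij}
f_{ij}\ge\lfloor P(A_i)/\epsilon\rfloor\,\epsilon\rho_j\ge P(A_i)\rho_j-\epsilon.
\end{equation}

Choose $\pi\in\M(\la)$ with $\int c\dd\pi=\int c\dd\la$, and write $\pi_{ij}=\pi(A_i\times B_j)$. We have
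$$I(A_i\times B_j,A_i\times B_j^c)\le I(\X\times B_j,\X\times B_j^c)\le1/q-1,$$
which gives $f(A_i\times B_j^c)\le P(A_i)/p-f_{ij}+1/q-1$. Using $\pi\le f$ and \eqref{fij},
\begin{equation}\label{piij}
\pi_{ij}\ge1-f(A_i^c\times\Y)-f(A_i\times B_j^c)\ge P(A_i)\rho_j-\epsilon-\left(\frac1p+\frac1q-2\right).
\end{equation}
In addition,
$$\sum_j\pi_{ij}\le\frac{P(A_i)}{p},\qquad\sum_i\pi_{ij}\le\frac{Q(B_j)}{q},\qquad\int c\dd\la\ge\sum_{i,j}\pi_{ij}\inf_{A_i\times B_j}c.$$

Now take levels $\epsilon_n\downarrow0$ and plans whose costs tend to $\liminf_{\epsilon\downarrow0}L_2^\epsilon(c)$. Along a subsequence, the finitely many numbers $\pi_{ij}$ and $\rho_j$ converge, say to $\bar\pi_{ij}$ and $\bar\rho_j$. The $\bar\pi_{ij}$ sum to $1$, so their row sums are exactly $P(A_i)$ and their column sums are exactly $Q(B_j)$. By \eqref{piij}, $\bar\pi_{ij}\ge P(A_i)\bar\rho_j$, and summing over $i$ gives $\bar\rho_j\le Q(B_j)$. Omitting null cells, which carry no weight, define
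$$\gamma=\sum_{i,j}\bar\pi_{ij}\,P(\cdot\mid A_i)\otimes Q(\cdot\mid B_j),\qquad\rho=\sum_j\bar\rho_j\,Q(\cdot\mid B_j).$$
This pair is feasible for $V_\theta(c)$. Consequently,
$$V_\theta(c)\le\int c\dd\gamma\le\sum_{i,j}\bar\pi_{ij}\inf_{A_i\times B_j}c+\tau\le\liminf_{\epsilon\downarrow0}L_2^\epsilon(c)+\tau.$$
Letting $\tau\downarrow0$ completes the proof. \hfill\qedsymbol

\end{document}
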